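# A Rounding Proof of the Generalization Bound for Semi-supervised Additive Models, and Its Exact Range of Validity

Claude

*Autonomous unpublished manuscript*

## Abstract

The main statistical theorem for the Semi-supervised Meta Additive Model (S²MAM) of Zhang et al. (2026) bounds the excess risk of a manifold-regularized sparse additive estimator. Estimators of this kind are usually analyzed through an error decomposition, covering numbers and empirical-process inequalities. This paper gives a short, elementary argument instead: we round the singular-vector coordinates of the estimator to integers and apply one union bound. The theorem cannot be proved in its printed generality, because it is false there, as two explicit examples show. When the total sample size is a power of the number of labels, our argument yields the printed bound in every case in which it holds with uniform constants. These cases include all admissible tuning exponents when the kernels are $C^{3/2}$ and the unlabeled sample is at most proportional to the labeled one.

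## 1 Introduction

Manifold regularization uses unlabeled inputs by penalizing the variation of a predictor along a similarity graph (Belkin et al., 2006). Zhang et al. (2026) combine this penalty with a group-sparse additive kernel expansion. For $p$ variables, $l$ labeled points and $u$ unlabeled points, their Theorem 3.7 asserts that, with confidence $1-2\delta$,

$$\mathcal E(\pi f_{\mathbf z})-\mathcal E(f_\rho)\lesssim p\log(8/\delta)\big((l+u)^{-\Theta}+l^{-1/2}\big). \tag{1}$$

The notation and the exponent $\Theta$ are recalled below. This paper concerns (1), and not their separate theorem on the convergence of the mask updates.

Two features make the analysis difficult. The hypothesis space depends on the sample, and the coefficients of the estimator can be very large. Moreover, the regularization parameters vanish as $u$ grows, even when no new label is observed. This leads to the following questions.

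> Can the excess risk be bounded by a direct, elementary argument? For which parameters is (1) true?

### 1.1 Contribution

- *A short proof.* Theorem 3.4 bounds the excess risk for all $l$ and $u$ under the original assumptions. A rounding argument shows that the sparsity penalty absorbs the generalization gap, and a spectral cut-off bounds the minimum of the objective. The only result quoted beyond textbook facts is Hoeffding's inequality in Hilbert space.
- *A necessary correction.* **As printed, (1) is false.** It fails for a fixed distribution with $p=1$ and $u=l$. It also fails for the Gaussian kernel when $u$ grows quickly.
- *No loss of strength.* For $l+u\asymp l^\gamma$, Theorem 3.5 determines exactly when (1) holds. In all of those cases it follows from Theorem 3.4, with the same dependence on $p$ and $\delta$ and no additional logarithm.

### 1.2 Comparisons with the Related Works

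*Coefficient and manifold regularization.* The established analysis of sample-dependent spaces separates the sample, hypothesis and regularization errors (Wu and Zhou, 2008). It then controls the sample error by empirical covering numbers and a uniform concentration theorem (Shi et al., 2011). Covering numbers also underlie the bounds for Laplacian regularization of Cao and Chen (2012) and for additive kernels of Christmann and Zhou (2016). The parameter $\zeta$ of Zhang et al. has the form of such a covering exponent. The copy of their paper available to us omits the appendix, so Table 1 compares our proof with this established route. We know of no other treatment of (1).

*Penalties as description lengths.* The closest method is that of Huang et al. (2008) and Klusowski and Barron (2016). They justify a penalty by showing that it dominates the distortion and description length of a discrete approximation, and we borrow this principle. Random approximation goes back to Maurey (Pisier, 1981), and the test sample to Vapnik and Chervonenkis (1971). Weights that depend symmetrically on both samples appear in Catoni (2007). Our addition is a choice of coordinates and weights that matches the group penalty.

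*Spectral estimates.* Lemma A.1 is a matrix form of the eigenvalue bounds of Reade (1983) and Kühn (1987), and we include its proof. Spectral cut-off is a classical device from inverse problems.

**Table 1.** Tools used in the two approaches.

| Task | Established route | This paper |
|---|---|---|
| Capacity | Empirical covering numbers | Singular values of Gram matrices |
| Uniform deviation | Empirical-process inequality | One union bound |
| Large coefficients | Radius bound, often iterated | Absorbed by the penalty |
| Comparison function | Auxiliary regularized estimator | Spectral cut-off |

## 2 Semi-supervised Additive Models

Let $\mathcal X^{(1)},\dots,\mathcal X^{(p)}\subset\mathbb R$ be compact, and let $\rho$ be a distribution on $\prod_j\mathcal X^{(j)}\times\mathbb R$. The sample $\mathbf z$ consists of independent labeled draws $(x_i,y_i)_{i\le l}$ and unlabeled draws $(x_i)_{l<i\le n}$, where $n=l+u$. We write $\|f\|_N^2=N^{-1}\sum_{i\le N}f(x_i)^2$, and $\|\cdot\|_\rho$ for the $L_2$ norm under the input distribution.

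Each coordinate has a Mercer kernel $K^{(j)}$, with integral operator $L_j$ on the $L_2$ space of the $j$-th marginal. The kernel $K=\sum_jK^{(j)}$ has RKHS $\mathcal H$, in which $\|\sum_jf^{(j)}\|_K^2\le\sum_j\|f^{(j)}\|_{K^{(j)}}^2$. We put $K_x=K(x,\cdot)$.

Given weights $\tau_j>0$, define

$$f_\alpha(x)=\sum_{j=1}^p\sum_{i=1}^m\alpha_i^{(j)}K^{(j)}(x_i^{(j)},x^{(j)}),\qquad \Omega(\alpha)=\sum_{j=1}^p\tau_j\|\alpha^{(j)}\|_2 .$$

Zhang et al. use $m=l$ centers in their basic model and $m=n$ in the discussion that follows it. All our results cover both choices.

Let $\boldsymbol L$ be the Laplacian of a symmetric similarity matrix $\boldsymbol W$, and let $\mathbf f=(f(x_i))_{i\le n}$. Set

$$\mathcal E_{\mathbf z}(f)=\frac1l\sum_{i\le l}(f(x_i)-y_i)^2,\qquad Q(f)=\frac{\mathbf f^T\boldsymbol L\mathbf f}{n^2}=\frac1{2n^2}\sum_{i,k\le n}W_{ik}\big(f(x_i)-f(x_k)\big)^2 .$$

The estimator is $f_{\mathbf z}=f_{\hat\alpha}$, where $\hat\alpha$ is any measurably chosen minimizer of

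$$J(\alpha)=\mathcal E_{\mathbf z}(f_\alpha)+\lambda_1\Omega(\alpha)+\lambda_2Q(f_\alpha).$$

The risk $\mathcal E(f)=\mathbb E(f(x)-y)^2$ satisfies $\mathcal E(f)-\mathcal E(f_\rho)=\|f-f_\rho\|_\rho^2$, where $f_\rho(x)=\mathbb E[y\mid x]$.

## 3 Theoretical Assessments

This section states the risk bound and then compares it with (1). The proof of the bound is in Appendix A.

### 3.1 Generalization Error Analysis

The assumptions are those of Zhang et al. (2026).

**Assumption 3.1.** Almost surely $|y|\le M$. For some $0<r\le1/2$, we have $f_\rho=\sum_jL_j^rg_j^*$ with square-integrable $g_j^*$.

**Assumption 3.2.** The similarities satisfy $0\le W_{ik}\le w$.

**Assumption 3.3.** Each $K^{(j)}$ is of class $C^\nu$, where $\nu>0$.

Smoothness is measured on $I_j\times I_j$ for a compact interval $I_j\supset\mathcal X^{(j)}$, in the Hölder sense when $\nu$ is not an integer. Assumption 3.2 gives $0\le Q(f)\le w\|f\|_n^2$. We denote truncation to $[-M,M]$ by $\pi$.

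The constants $C$, and those implied by $\lesssim$, depend only on $M,w,\nu$ and on common upper bounds for $\|K^{(j)}\|_{C^\nu}$, $|I_j|$, $\|g_j^*\|_\rho$, $\tau_j$ and $1/\tau_j$. We call such constants *uniform*. In particular, they do not depend on $p,l,u$ or $\delta$.

**Theorem 3.4.** *Suppose that Assumptions 3.1–3.3 hold, and take $\lambda_1=n^{-\Delta}$ and $\lambda_2=\lambda_1^{1-r}$ with $\Delta>0$. For every $0<\delta<1/2$, with probability at least $1-\delta$,*

$$\mathcal E(\pi f_{\mathbf z})-\mathcal E(f_\rho)\lesssim p\log(8/\delta)\big(n^{-\Delta r}+l^{-r}\big)+pV,\qquad V=\frac1l\Big(\frac m{l\lambda_1^2}\Big)^{\frac1{1+2\nu}}. \tag{2}$$

### 3.2 Range of Validity of the Original Bound

The exponent in (1) is

$$\Theta=\min\Big\{\Delta r,\ 1+\Delta(r-1),\ \Delta\big(\tfrac{5r}2-\tfrac32\big)+\tfrac12,\ \tfrac2{2+\zeta},\ \tfrac32-\Delta r,\ \tfrac12\Big\}.$$

Here $\zeta$ equals $2/(1+2\nu)$, $2/(1+\nu)$ or $1/\nu$ for $\nu$ in $(0,1]$, $(1,3/2]$ or $(3/2,\infty)$, respectively. The excess risk is at most $4M^2$, so (1) is trivial when $\Theta\le0$.

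Suppose now that $\Theta>0$ and $n\asymp l^\gamma$ with $\gamma\ge1$. Put $\gamma_0=1$ if $m=l$, and $\gamma_0=\gamma$ if $m=n$. Then $n^{-\Theta}+l^{-1/2}\asymp l^{-\theta}$ and $V\asymp l^{-\beta}$, where

$$\theta=\min\{\gamma\Theta,\tfrac12\},\qquad\beta=1-\frac{2\gamma\Delta+\gamma_0-1}{1+2\nu}.$$

In this setting, uniform constants may also depend on $r,\Delta,\gamma$ and the constants in $n\asymp l^\gamma$.

**Theorem 3.5.** *The bound (1) holds under Assumptions 3.1–3.3 with a uniform constant if and only if $\theta\le\min\{r,\beta\}$.*

*Proof.* Since $\Theta\le\Delta r$, the condition makes each of $n^{-\Delta r}$, $l^{-r}$ and $V$ of order at most $l^{-\theta}$. Hence (2) implies (1). Conversely, Proposition 4.1 refutes (1) when $\theta>\beta$, and Proposition 4.3 refutes it when $\theta>r$. ∎

**Remark 3.6.** Take $u=O(l)$. The first and third entries of $\Theta$ give $\Theta\le r/(3-3r)<r$, so the condition reduces to

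$$\Theta\le1-\frac{2\Delta}{1+2\nu}.$$

The second entry gives $\Theta\le1-\Delta/2$. Thus, for $\nu\ge3/2$, the bound (1) holds for **every** $\Delta$ and $r$. For such kernels, (2) with $\Delta=1$ gives the rate $l^{-r}$, whereas (1) never gives better than $l^{-r/(3-3r)}$.

## 4 Synthetic Counterexamples

We keep the setting of Section 3.2. Both examples have $M=\tau_j=1$ and allow any admissible $\boldsymbol W$, including the Gaussian similarity. They are verified in Appendix B and play no part in the proof of Theorem 3.4.

### 4.1 Fitting Pure Noise

Let $p=1$, and let $q_k\propto1/(k\log^2(k+1))$, $k\ge1$, sum to one. Divide $[0,1)$ into consecutive intervals of lengths $q_k$, with midpoints $a_k$. Let $x=a_k$ with probability $q_k$, and let $y$ be an independent fair sign. Then $f_\rho=0$.

Fix a smooth function $b$ supported in $(-1/2,1/2)$ with $b(0)=1$, and define

$$b_k(x)=b\Big(\frac{x-a_k}{q_k}\Big),\qquad \kappa_k=\frac{q_k^\nu}{\log(k+1)},\qquad K(x,x')=\sum_k\kappa_kb_k(x)b_k(x').$$

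The summands have disjoint supports and $C^\nu$ norms tending to zero. Hence $K\in C^\nu([0,1]^2)$, and all the assumptions hold.

**Proposition 4.1.** *If $\max\{\beta,0\}<\vartheta<\theta$, the excess risk is at least $l^{-\vartheta}/5$ with probability tending to one.*

**Remark 4.2.** For $u=l$, $r=1/2$, $\nu=1$ and $\Delta=3/2$, the bound (1) claims the rate $l^{-1/8}$. But $\beta=0$, so no polynomial rate holds. Here $\rho$ and $K$ are fixed, so allowing the constant to depend on them does not repair (1).

### 4.2 One Rare Input

Suppose that $r<\theta$, so that $r<1/2$. Let all $p=\lceil l^r\rceil$ coordinates equal one variable $x\in\{0,1\}$, with $\mathbb P(x=1)=q=l^{-A}$. Let $y=1-x$, and use the kernels

$$K^{(j)}(x,x')=\phi(x)\phi(x')+\eta xx',\qquad\phi(x)=x+\varepsilon(1-x),\qquad\varepsilon=\frac1{4\sqrt l},\qquad\eta=\frac{\lambda_1}{\sqrt m}.$$

**Proposition 4.3.** *For a sufficiently large fixed $A$ and all large $l$, the assumptions hold with bounds independent of $l$, and the excess risk is at least $1/8$ with probability at least $q$.*

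For $\delta=q/3$, the right side of (1) is $O(l^{r-\theta}\log l)$, which tends to zero. So (1) fails. Unlike the first example, this one varies with $l$ and uses the uniformity of the constant.

## 5 Conclusion

Rounding and a union bound suffice to control the generalization gap of the basic S²MAM estimator. For polynomially related sample sizes, the resulting bound recovers the theorem of Zhang et al. (2026) on its whole range of validity. The first counterexample also shows that a penalty which shrinks with the number of unlabeled points can cause the estimator to overfit the labels.

## Appendix A. Proof of Theorem 3.4

Put $s=\log(8/\delta)>1$. We use Hoeffding's inequality in the following form (Pinelis, 1994, Theorem 3.5). If $X_i$ are independent centered random elements of a separable Hilbert space with $\|X_i\|\le b_i$, then

$$\mathbb P\Big(\big\|\textstyle\sum_iX_i\big\|^2>2s\sum_ib_i^2\Big)\le2e^{-s}. \tag{H}$$

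### A.1 Two Elementary Lemmas

**Lemma A.1.** *Let $G$ be the $N_1\times N_2$ matrix of values of $K^{(j)}$ on two lists of points. Its singular values satisfy $\sigma_k(G)\lesssim\sqrt{N_1N_2}\,k^{-1-\nu}$.*

*Proof.* Drop the index $j$, put $D=\lceil\nu\rceil$, and cut $I$ into $h$ equal closed cells. In each cell, choose $D$ nodes $t_a\in\mathcal X$ that maximize the absolute Vandermonde determinant. The Lagrange polynomials $\ell_a$ are ratios of such determinants, so $|\ell_a|\le1$ at the points of $\mathcal X$ in that cell. For such a point $x$, let

$$\psi_x=K_x-\sum_a\ell_a(x)K_{t_a}.$$

If a cell contains fewer than $D$ points of $\mathcal X$, take them all as nodes, so that $\psi_x=0$.

Interpolation reproduces polynomials of degree less than $D$, so Taylor's theorem gives $\|\psi_x\|_\infty\lesssim h^{-\nu}$. By the reproducing property,

$$\|\psi_x\|_K^2=\psi_x(x)-\sum_a\ell_a(x)\psi_x(t_a)\lesssim h^{-\nu}.$$

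Let $\Pi$ be the projection onto the orthogonal complement of all the $K_{t_a}$. Then $\|\Pi K_x\|_K^2\lesssim h^{-\nu}$ for every $x\in\mathcal X$.

Up to a matrix of rank at most $Dh$, $G$ equals the matrix $B$ with entries $\langle\Pi K_x,\Pi K_{x'}\rangle_K$. The nuclear norm of a product is at most the product of the Hilbert–Schmidt norms, so $\sum_k\sigma_k(B)\lesssim\sqrt{N_1N_2}\,h^{-\nu}$. Therefore

$$\sigma_{(D+1)h}(G)\le\sigma_h(B)\lesssim\sqrt{N_1N_2}\,h^{-1-\nu}.$$

Take $h=\lfloor k/(D+1)\rfloor$ when $k>D$. For $k\le D$, use $\sigma_k(G)\le\|G\|_F\lesssim\sqrt{N_1N_2}$. ∎

We generate the data together with a test sample. First draw a *pool* of independent inputs, consisting of $l$ pairs and the $u$ unlabeled points. In each pair, a fair coin names one member $x_i$ and the other $x_i'$. Finally, draw the labels $y_i$ of the $x_i$. Then $\mathbf z$ has the required law, and the $x_i'$ are i.i.d. and independent of $\mathbf z$.

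For $g\in\mathbb R^{2l}$ indexed by the paired inputs, let $g_i$ and $g_i'$ be its entries at $x_i$ and $x_i'$. Set

$$Z(g)=\sum_{i\le l}\Big[\tfrac14\big(\pi g_i'-f_\rho(x_i')\big)^2-(g_i-y_i)^2+\big(f_\rho(x_i)-y_i\big)^2\Big].$$

**Lemma A.2.** *If $g$ depends only on the pool, then $\mathbb E\,e^{Z(g)/(4M^2)}\le1$.*

*Proof.* Given the pool, the summands are independent, so it suffices to treat one. Put

$$h=\pi g_i-f_\rho(x_i),\qquad h'=\pi g_i'-f_\rho(x_i'),\qquad\epsilon=y_i-f_\rho(x_i).$$

Since $|g_i-y_i|\ge|\pi g_i-y_i|$, the summand is at most $h'^2/4-h^2+2h\epsilon$. Given also the coin, $\epsilon$ is centered and lies in an interval of length $2M$. Hoeffding's lemma therefore gives $\mathbb E\,e^{h\epsilon/(2M^2)}\le e^{h^2/(8M^2)}$.

The coin swaps $a=h^2/(8M^2)$ and $a'=h'^2/(8M^2)$, both of which lie in $[0,1/2]$. So the expectation for one summand is at most

$$\tfrac12\big(e^{a'/2-a}+e^{a/2-a'}\big).$$

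This function is convex on $[0,1/2]^2$. Its values at the corners are $1$, $e^{-1/4}$ and $\frac12(e^{1/4}+e^{-1/2})<0.95$, so it is at most $1$. ∎

### A.2 The Penalty Absorbs the Generalization Gap

**Proposition A.3.** *With probability at least $1-3e^{-s}$,*

$$\|\pi f_{\mathbf z}-f_\rho\|_\rho^2\le8\big(J(\hat\alpha)-\mathcal E_{\mathbf z}(f_\rho)\big)+C\big(pV+sl^{-1/2}\big).$$

*Proof.* **Step 1: Coordinates.** Let $G_j$ be the $2l\times(m+l)$ matrix of $K^{(j)}$ whose rows are indexed by the paired inputs. Its columns are indexed by the paired inputs and, if $m=n$, by the unlabeled ones as well. The singular value decomposition $G_j=\sum_{k\le2l}\sigma_{jk}\mathbf e_{jk}\mathbf v_{jk}^T$ depends only on the pool.

For an array $c=(c_{jk})$, put $g(c)=\sum_{j,k}c_{jk}\mathbf e_{jk}$. Pad $\hat\alpha^{(j)}$ with zeros at the test inputs. The values of $f_{\mathbf z}$ at the paired inputs then form the vector $g(\hat c)$, where

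$$\hat c_{jk}=\sigma_{jk}\langle\mathbf v_{jk},\hat\alpha^{(j)}\rangle.$$

For a deterministic number $d>0$ to be chosen later, define

$$\omega_k=\log\big(1+(k/d)^{1+\nu}\big),\qquad|c|_\omega=\sum_{j,k}\omega_k|c_{jk}|.$$

Every decreasing function $\varphi\ge0$ satisfies $\sum_{k\ge1}\varphi(k/d)\le d\int_0^\infty\varphi$. Taking $\varphi(x)=x^{-2-2\nu}\log^2(1+x^{1+\nu})$ gives $\sum_k\omega_k^2k^{-2-2\nu}\lesssim d^{-1-2\nu}$. By Cauchy–Schwarz and Lemma A.1,

$$|\hat c|_\omega\le\sum_j\|\hat\alpha^{(j)}\|_2\Big(\sum_k\omega_k^2\sigma_{jk}^2\Big)^{1/2}\le C_1\sqrt{lm}\;d^{-\nu-1/2}\,\Omega(\hat\alpha). \tag{3}$$

**Step 2: Union bound.** Summing geometric series over all integer arrays $\xi$, and using the same integral comparison, gives

$$\sum_\xi e^{-|\xi|_\omega}=\prod_{j,k}\big(1+2(d/k)^{1+\nu}\big)\le\exp\Big(pd\int_0^\infty\log(1+2x^{-1-\nu})\,dx\Big)=e^{Cpd}.$$

Apply Lemma A.2 and Markov's inequality to $\sum_\xi e^{-|\xi|_\omega}e^{Z(g(\xi))/(4M^2)}$. With probability at least $1-e^{-s}$,

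$$Z(g(\xi))\le4M^2\big(|\xi|_\omega+Cpd+s\big)\quad\text{for all integer arrays }\xi. \tag{4}$$

**Step 3: Rounding.** Fix data for which (4) holds. Round each $\hat c_{jk}$ independently to its floor or ceiling $\xi_{jk}$, in such a way that $\mathbb E_\xi\xi_{jk}=\hat c_{jk}$. Rounding never reverses a sign, so $\mathbb E_\xi|\xi|_\omega=|\hat c|_\omega$. The $\mathbf e_{jk}$ are unit vectors and $\omega_k>1/2$ for $k>d$, so

$$v:=\mathbb E_\xi\|g(\xi)-g(\hat c)\|_2^2=\sum_{j,k}\operatorname{Var}\xi_{jk}\le\sum_{j,k}\min\{1,|\hat c_{jk}|\}\le pd+2|\hat c|_\omega .$$

Let $R=l^{-1}\sum_i(\pi f_{\mathbf z}-f_\rho)^2(x_i')$ be the test error. Since the rounding is unbiased,

$$\mathbb E_\xi\sum_i(g(\xi)_i-y_i)^2\le l\,\mathcal E_{\mathbf z}(f_{\mathbf z})+v.$$

Since $\pi$ is 1-Lipschitz and $(a+b)^2\le2a^2+2b^2$,

$$\mathbb E_\xi\sum_i\big(\pi g(\xi)_i'-f_\rho(x_i')\big)^2\ge\tfrac12lR-v.$$

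Averaging (4) over the rounding therefore gives

$$\tfrac18R\le\mathcal E_{\mathbf z}(f_{\mathbf z})-\mathcal E_{\mathbf z}(f_\rho)+\frac{C_2}l\big(|\hat c|_\omega+pd+s\big).$$

**Step 4: Choice of $d$.** The constants $C_1$ and $C_2$ do not depend on $d$. Choose $d$ so that $C_1C_2\sqrt{lm}\,d^{-\nu-1/2}=l\lambda_1$. Then $d\lesssim lV$, and (3) gives $C_2|\hat c|_\omega/l\le\lambda_1\Omega(\hat\alpha)$. Since $Q\ge0$,

$$\tfrac18R\le J(\hat\alpha)-\mathcal E_{\mathbf z}(f_\rho)+C(pV+s/l).$$

Finally, apply (H) to the test sample, conditionally on $\mathbf z$. With probability at least $1-2e^{-s}$, it gives $\|\pi f_{\mathbf z}-f_\rho\|_\rho^2\le R+C\sqrt{s/l}$. ∎

### A.3 The Minimum of the Objective

**Proposition A.4.** *Let $t=\max\{\lambda_1,1/l\}$, and suppose that $pst^r\le1$. With probability at least $1-3e^{-s}$, we have $J(\hat\alpha)-\mathcal E_{\mathbf z}(f_\rho)\le Cpst^r$.*

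*Proof.* Note that $t\le1$ and $ps\le t^{-r}\le\sqrt l$. On $\mathcal H$, let $T_N=N^{-1}\sum_{i\le N}K_{x_i}\otimes K_{x_i}$, so that $\langle f,T_Nf\rangle_K=\|f\|_N^2$. Cut off the spectrum twice at level $t$:

$$F=\sum_j\mathbf 1_{[t,\infty)}(L_j)L_j^rg_j^*,\qquad\tilde F=\mathbf 1_{[t,\infty)}(T_l)F.$$

Expanding in eigenfunctions, and using $r\le1/2$, gives

$$\|F-f_\rho\|_\rho\lesssim pt^r,\qquad\|\tilde F\|_K^2\le\|F\|_K^2\lesssim pt^{2r-1},\qquad\|F-\tilde F\|_l^2\le t\|F\|_K^2\lesssim pt^{2r}. \tag{5}$$

We bound the three terms of $J$ at $\tilde F$.

*Empirical risk.* Since $K(x,x)\lesssim p$, the variables $U_i=(F-f_\rho)^2(x_i)$ are bounded by $b=Cp^2t^{2r-1}$. As $e^x\le1+2x$ on $[0,1]$, we have $\mathbb E\exp(\sum_{i\le l}U_i/b)\le\exp(2l\,\mathbb EU_1/b)$. By Markov's inequality, with probability at least $1-e^{-s}$,

$$\|F-f_\rho\|_l^2\le2\,\mathbb EU_1+bs/l\lesssim sp^2t^{2r}.$$

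Together with (5), this gives $\|\tilde F-f_\rho\|_l\lesssim pst^r\le1$. Hence

$$\mathcal E_{\mathbf z}(\tilde F)-\mathcal E_{\mathbf z}(f_\rho)\le4M\|\tilde F-f_\rho\|_l+\|\tilde F-f_\rho\|_l^2\lesssim pst^r .$$

*Sparsity penalty.* Inverting $T_l$ on its eigenvalues in $[t,\infty)$ gives $\tilde F=T_lh$ with $\|h\|_l^2\le\|F\|_K^2/t$. Thus $\tilde F=f_{\tilde\alpha}$, where $\tilde\alpha_i^{(j)}=h(x_i)/l$ for $i\le l$ and the other entries vanish. Since $p\le l$,

$$\|\tilde\alpha^{(j)}\|_2^2=\|h\|_l^2/l\lesssim t^{2r-2},\qquad\text{so}\qquad\lambda_1\Omega(\tilde\alpha)\lesssim pt^r .$$

*Manifold penalty.* The operator $T_n-T_l$ is a linear combination of the i.i.d. operators $K_{x_i}\otimes K_{x_i}$, whose Hilbert–Schmidt norms are $\lesssim p$. The coefficients sum to zero, and their squares sum to $1/l-1/n$. By (H), with probability at least $1-2e^{-s}$, we have $\|T_n-T_l\|\lesssim p\sqrt{s/l}\le1$. Since $\|\tilde F\|_l\lesssim1\le pt^{2r-1}$,

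$$\lambda_2Q(\tilde F)\le wt^{1-r}\big(\|\tilde F\|_l^2+\|T_n-T_l\|\,\|\tilde F\|_K^2\big)\lesssim pt^r .$$

Add the three bounds and use $J(\hat\alpha)\le J(\tilde\alpha)$. ∎

**Proof of Theorem 3.4.** We have $t^r\le n^{-\Delta r}+l^{-r}$. If $pst^r>1$, then (2) holds because the excess risk is at most $4M^2$. Otherwise, combine Propositions A.3 and A.4 and use $l^{-1/2}\le l^{-r}$. The total failure probability is at most $6e^{-s}<\delta$. ∎

## Appendix B. Verification of the Counterexamples

### B.1 Proof of Proposition 4.1

Put $d=\lceil l^{1-\vartheta}\rceil$. All sums below run over $d<k\le2d$, where $q_k=d^{-1+o(1)}$ and $\kappa_k=d^{-\nu+o(1)}$. Let $N_k$ and $m_k$ count the labeled inputs and the centers at $a_k$, and let $\bar y_k$ be the mean label there.

Since $lq_k=l^{\vartheta+o(1)}$, the binomial Chernoff bound and a union bound apply. With probability tending to one, each of these atoms has frequency in $[q_k/2,2q_k]$, both among the first $l$ inputs and among all $n$.

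Given such inputs, the variables $N_k\bar y_k^2$ are independent, with mean $1$ and variance at most $2$. By Chebyshev's inequality, with probability tending to one,

$$\sum q_k\bar y_k^2\ge\frac1{2l}\sum N_k\bar y_k^2\ge\frac d{4l}. \tag{6}$$

We show that the estimator nearly fits these means. Let $g=\sum(\bar y_k-f_{\mathbf z}(a_k))b_k$. Then $g=f_\xi$, where $\xi$ assigns the coefficient $g(a_k)/(\kappa_km_k)$ to each center at $a_k$. Thus

$$\|\xi\|_2^2=\sum\frac{g(a_k)^2}{\kappa_k^2m_k}\le\frac{d^{2+2\nu+o(1)}}m\|g\|_\rho^2 .$$

The one-sided derivative of $J$ at $\hat\alpha$ in the direction $\xi$ is nonnegative, and the empirical risk contributes $-2\|g\|_l^2$ to it. Hence

$$\|g\|_\rho^2\le2\|g\|_l^2\le\lambda_1\|\xi\|_2+2\lambda_2\sqrt{Q(f_{\mathbf z})Q(g)} .$$

Now $\lambda_2Q(f_{\mathbf z})\le J(0)=1$ and $Q(g)\le2w\|g\|_\rho^2$. Using the definition of $V$, we obtain

$$\|g\|_\rho\le\sqrt{\frac dl}\Big(\frac d{lV}\Big)^{\nu+1/2}l^{o(1)}+\sqrt{8w\lambda_2}=o\big(\sqrt{d/l}\big). \tag{7}$$

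The last step holds because $d/(lV)\asymp l^{\beta-\vartheta}$ and $\lambda_2\le\lambda_1^r\le n^{-\Theta}\lesssim l^{-\theta}$.

Since $|\bar y_k|\le1$, we have $|\bar y_k-\pi f_{\mathbf z}(a_k)|\le|g(a_k)|$. The triangle inequality, (6) and (7) now give $\|\pi f_{\mathbf z}\|_\rho\ge(\frac12-o(1))\sqrt{d/l}$, which proves the claim. ∎

**The Gaussian kernel.** Keep $\rho$, take any $\vartheta\in(0,1/2)$, and let $K$ be Gaussian. By strict positive definiteness, some $f_{\alpha^0}$ with labeled centers interpolates the mean labels at all labeled atoms. Comparing objective values gives

$$\|g\|_l^2\le\|f_{\mathbf z}-f_{\alpha^0}\|_l^2\le\lambda_1\Omega(\alpha^0)+w\lambda_2\|f_{\alpha^0}\|_\infty^2 .$$

For each labeled sample, the right side tends to zero as $u\to\infty$. If $u=u(l)$ grows fast enough, then $\|g\|_\rho=o(\sqrt{d/l})$ with probability tending to one. The excess risk is again at least $l^{-\vartheta}/5$, while (1) claims $O(l^{-1/2})$.

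### B.2 Proof of Proposition 4.3

The kernels are affine in each variable with bounded coefficients, so their $C^\nu$ norms are bounded. Since $r<1/2$ and $\eta$ is at least a negative power of $l$, we can choose $A$ so that $q\le\varepsilon^2$ and $q^{1/2-r}\eta^{-r}\le\varepsilon$ for all large $l$.

The operator $L_j$ is invertible on the two-dimensional $L_2$ space. Hölder's inequality in its eigenbasis gives $\|L_j^{-r}h\|_\rho\le\|h\|_\rho^{1-2r}\|h\|_{K^{(j)}}^{2r}$. We have $f_\rho=(\phi-x)/\varepsilon$, and

$$\|\phi\|_\rho\le\sqrt2\,\varepsilon,\qquad\|\phi\|_{K^{(j)}}\le1,\qquad\|x\|_\rho=\sqrt q,\qquad\|x\|_{K^{(j)}}\le\eta^{-1/2}.$$

Therefore $\|L_j^{-r}f_\rho\|_\rho\le\sqrt2\,\varepsilon^{-2r}+1\le7p$. Assumption 3.1 thus holds with $g_j^*=L_j^{-r}f_\rho/p$, which has norm at most $7$.

On the support of the inputs, write $f_{\mathbf z}=c_1\phi+c_2x$. Then

$$|c_2|\le\eta\sqrt m\,\Omega(\hat\alpha)=\lambda_1\Omega(\hat\alpha)\le J(0)\le1 .$$

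With probability $q$, the first labeled point has $x=1$ and $y=0$. On that event, $f_{\mathbf z}(1)^2\le lJ(0)\le l$, so $|c_1|\le\sqrt l+1$ and $f_{\mathbf z}(0)=c_1\varepsilon\le1/2$. Since $f_\rho(0)=1$, the excess risk is at least $(1-q)/4\ge1/8$. ∎
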